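# Optimal width and trunk collapse in the training of shallow neural operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators are trained on $n_1$ input functions, each observed at $n_2$ query points. For the shallow ReLU operator network, the existing Neural Tangent Kernel (NTK) analysis guarantees convergence of gradient descent when the trunk has order $(n_1n_2)^4$ neurons. We ask how wide the network has to be. With branch width $p$, $q$ sensors and a domain of fixed dimension, generic data cannot be fitted unless the trunk width is at least of order $n_2\max\{1,n_1/(pq)\}$. For Gaussian random fields with power-law spectra, we prove that gradient descent converges linearly at this width, up to logarithms, if the network starts from zero output and is rescaled. We then show that ordinary joint training can fail completely at much larger widths. The trunk cancels the random initial output by switching off its own neurons, and the network converges to the zero operator. This *trunk collapse* occurs for arbitrarily wide branch nets and for trunk widths up to a power of $n_1$, although the initial tangent kernel is bounded below. When the branch is wide, lowering the learning rate of the trunk removes it.

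## 1. Introduction

Many tasks in scientific computing require solving one partial differential equation (PDE) for a large number of coefficients, sources or initial states. Operator learning replaces these repeated solves by a model of the solution operator, fitted to examples. In the shallow operator network of Chen and Chen [1], a branch net reads the input function, a trunk net reads the query point, and their outputs are paired by an inner product. DeepONet [2] is its deep version, and the Fourier neural operator [3] is the best-known alternative.

Most of the theory of these models concerns approximation and generalization; see [4, 5]. For other architectures, gradient methods with early stopping or regularization have been analyzed in the kernel regime [6, 7]. Less is known about the training of branch–trunk networks. Xu, Li and Huang [8] applied the NTK method [9, 10] to the shallow ReLU operator network. They obtained linear convergence to zero loss at trunk width

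$$m=\tilde\Omega\left(\frac{(n_1n_2)^4}{\min(\lambda_0,\tilde\lambda_0)^2(\lambda_0+\tilde\lambda_0)^2}\right),$$

where $\lambda_0$ and $\tilde\lambda_0$ are the least eigenvalues of two limiting Gram matrices. Guarantees for wide deep models, based on restricted strong convexity, appear in [11]. Practical trunks are far narrower than the width above. Moreover, joint training of the two nets is reported to be harder than training them in turn [12]. This leaves two questions. What is the smallest width at which gradient descent can fit the data? Does ordinary joint training work at that width?

For ordinary networks with isotropic inputs, the tangent kernel becomes invertible once the parameters outnumber the observations, up to logarithms [13, 14]. Rescaling a network with zero initial output turns invertibility into convergence [15]. Those results concern independent observations, whereas operator data form a product of strongly anisotropic functions and a low-dimensional mesh. On the negative side, ReLU networks can fail because of depth [16], zero initial biases [17] or small initialization [18]. A narrow bottleneck is also known to prevent the tangent kernel from staying constant [19, 20], but this does not imply that training fails.

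In this paper we answer both questions.

- Gradient descent works at the interpolation threshold, up to logarithms (Theorem 1 and Corollary 1). In particular, once $pq\ge n_1$, a trunk width nearly linear in $n_2$ suffices.
- For Dirichlet problems with inputs of large effective dimension, joint training from a centered random branch converges to the zero operator, unless the trunk width is at least a power of that dimension (Theorem 2).
- The same failure occurs for the exact initialization and algorithm of [8], on data with $\lambda_0,\tilde\lambda_0\ge1/16$ (Theorem 3). On these data, changing only the learning rate of the trunk reduces the required width from a power of $n_1$ to a power of $\log n_1$.

To our knowledge, these are the first nearly optimal width bounds for training this architecture, and the first proofs that its gradient descent can fail to converge to a global minimum despite a well-behaved initial kernel.

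### 1.1. Notations

We write $[n]=\{1,\dots,n\}$, $\sigma(x)=\max(x,0)$, and $I\{E\}$ for the indicator of $E$. Both $\sigma$ and indicators act entrywise. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\odot$ and $\otimes$ are the Hadamard and Kronecker products. Positive constants $c,C$ may change from line to line. They never depend on $m,p,q,n_1$ or on the failure probability $\delta\in(0,1/2)$.

## 2. Preliminaries

We use the model of [8]. An input function is identified with its vector $u\in\mathbb R^q$ of sensor values, and

$$G(u)(y)=\frac1{\sqrt m}\sum_{r=1}^m\beta_r(u)\,\sigma(w_r^Ty),\qquad \beta_r(u)=\frac1{\sqrt p}\sum_{k=1}^p\tilde a_{rk}\,\sigma(\tilde w_{rk}^Tu).\tag{1}$$

The signs $\tilde a_{rk}\in\{\pm1\}$ are not trained. The inputs $u_i$, with $0<\|u_i\|\le1$, are the rows of $U\in\mathbb R^{n_1\times q}$. The query points $y_j$ are the rows of $Y\in\mathbb R^{n_2\times(d+1)}$. We say that they form a *mesh* if $y_j=(\xi_j,1)$ for distinct $\xi_j\in[0,1]^d$; the last coordinate supplies a bias. Put $N=n_1n_2$. The labels $Z=(z^i_j)\in\mathbb R^{n_1\times n_2}$ do not depend on the initialization and satisfy $\|Z\|_F^2\le N$.

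The loss is $L=\frac12\sum_{i,j}(G(u_i)(y_j)-z_j^i)^2$. With the convention $\sigma'(x)=I\{x\ge0\}$, gradient descent reads

$$w_r(t+1)=w_r(t)-\eta_w\frac{\partial L}{\partial w_r},\qquad \tilde w_{rk}(t+1)=\tilde w_{rk}(t)-\eta\frac{\partial L}{\partial\tilde w_{rk}}.\tag{2}$$

*Joint training* means $\eta_w=\eta$. We consider three initializations.

- **Independent.** All weights are independent standard Gaussian vectors, and the signs are independent and uniform. This is the choice in [8].
- **Balanced.** The weights are as above, $p$ is even, and the signs are fixed with $\sum_k\tilde a_{rk}=0$ for each $r$.
- **Mirrored.** Here $m$ is even. The first $m/2$ units have the independent initialization, and unit $r+m/2$ copies unit $r$ with reversed signs. The initial output is zero.

Let $\tau(w)=\sigma(Yw)$ and $D(\tilde w)=\operatorname{diag}(I\{U\tilde w\ge0\})$. The Gram matrix of the gradients with respect to the branch weights is initially

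$$\tilde H(0)=\frac1{mp}\sum_{r,k}\big(D_{rk}UU^TD_{rk}\big)\otimes\big(\tau_r\tau_r^T\big),\tag{3}$$

where $D_{rk}=D(\tilde w_{rk}(0))$ and $\tau_r=\tau(w_r(0))$. Its mean is $\tilde H^\infty=\mathbb E[DUU^TD]\otimes\Sigma$, with $\Sigma=\mathbb E[\tau(w)\tau(w)^T]$. Under the independent initialization, the mean Gram matrix for the trunk weights is

$$H^\infty=\mathbb E[\sigma(U\tilde w)\sigma(U\tilde w)^T]\otimes\big(\mathbb E[I\{Yw\ge0\}I\{Yw\ge0\}^T]\odot YY^T\big).$$

The least eigenvalues of $H^\infty$ and $\tilde H^\infty$ are $\lambda_0$ and $\tilde\lambda_0$.

The benchmark for the width is

$$m_*=\frac{n_1n_2}{\min\{pq,n_1\}+d+1}.\tag{4}$$

For fixed $d$, it is of order $n_2\max\{1,n_1/(pq)\}$.

**Lemma 1.** *If $m<m_*$, the label matrices that (1) can fit exactly form a Lebesgue null set.*

## 3. Optimal Width Analysis

We describe the inputs and the query points by one number each. Let $P$ be the orthogonal projector onto the column space of $U$, and let $\omega$ be the least positive eigenvalue of $UU^T$. Assuming $\Sigma\succ0$, define

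$$\nu=\lambda_{\min}\big(\mathbb E[DPD]\big),\qquad \chi=(d+1)\max_{\|w\|=1}\tau(w)^T\Sigma^{-1}\tau(w).$$

Using $P$ in place of $UU^T$ keeps the small singular values of $U$ out of the width. The number $\chi$ is a leverage bound in the sense of Bach [21].

**Lemma 2.** *If the inputs are linearly independent, then $\nu=1/2$. In general, let $\ell=\min_iP_{ii}$, and let $\Delta$ be the least sine of an angle between two inputs. Then $\nu\ge c\,\ell\Delta/\sqrt{\log(2n_1)}$.*

**Lemma 3.** *For a mesh whose points are at mutual distance at least $h\le1$, we have $\Sigma\succeq ch^3I$ and $\chi\le Ch^{-d}$, with constants depending only on $d$.*

Hence $\chi\le Cn_2$ on a *quasi-uniform* mesh, that is, one with $h^{-d}\le Cn_2$.

**Lemma 4.** *Suppose that $\nu>0$ and*

$$m\ge C\chi\Big(1+\frac1{p\nu}\Big)\log\frac N\delta.\tag{5}$$

*For each of the three initializations, with probability at least $1-\delta$,*

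$$\lambda_{\min}(\tilde H(0))\ge\lambda:=\min\{1,\ \omega\nu\lambda_{\min}(\Sigma)/96\}.$$

These lemmas lead to the first main result. Its constants depend only on $\max_j\|y_j\|$.

**Theorem 1.** *Suppose that (5) holds and $\eta\le c\delta/N$. In each of the following two settings, with probability at least $1-\delta$,*

$$L(t)\le(1-\eta\lambda/2)^{2t}L(0)\qquad\text{for all }t\ge0.$$

*(a) The initialization is mirrored, $\eta_w=\eta$, and the network is trained on the labels $Z/\alpha$, where $\alpha\ge Cmp\,(N/\lambda\delta)^2$. The predictions of $\alpha G$ then converge to $Z$.*

*(b) The initialization is independent or balanced, the labels are $Z$, $p\ge C(N/\lambda\delta)^{12}$, and $\eta_w\le c(\lambda\delta/N)^4\eta$.*

**Proof Sketch:** Lemma 4 follows from two applications of the matrix Chernoff inequality, first to the trunk and then, conditionally, to the branch. It remains to keep the Jacobian near its initial value. In (a), we use the rescaling of [15], and no activation pattern changes. In (b), the trunk barely moves and only a small fraction of the branch patterns change.

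For linearly independent inputs on a quasi-uniform mesh, part (a) needs only $m\ge Cn_2\log(N/\delta)$, even when $p=1$. The next corollary covers Gaussian fields with power-law spectra, such as Matérn fields.

**Corollary 1.** *Let the mesh be quasi-uniform. Let the inputs be independent $\mathcal N(0,\mathcal C)$ vectors, multiplied by a common factor so that the longest has unit norm. Suppose that $\operatorname{tr}\mathcal C=1$, that the ordered eigenvalues of $\mathcal C$ satisfy $s_j\ge c_0j^{-a}$ for $j\le q$, and that $q\ge C\log(n_1/\delta)$. With probability at least $1-\delta$ over the inputs, (5) holds whenever*

$$m\ge C\,m_*\log^{(3+a)/2}(N/\delta),$$

*and $1/\lambda$ is at most polynomial in $N$, $q$ and $1/\delta$.*

**Remark 1.** By Lemma 1, this width is optimal up to the logarithm, for every branch width $p$. The scale $\alpha$ and the number of iterations are polynomial. We have not optimized those polynomials.

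## 4. Trunk Collapse for Dirichlet Problems

Both parts of Theorem 1 modify the usual training procedure. We now show that the procedure cannot in general be left unchanged. In Sections 4 and 5, $\eta_w=\eta$ and the inputs have unit norm. Their effective dimension is

$$n_*=n_1/\|U\|^2.$$

It equals $n_1$ for orthonormal inputs. For normalized white noise it is of order $\min\{q,n_1\}$ with high probability.

Let $W$ have rows $w_r^T$, and let $\tilde W$ collect the branch weights. Put

$$B=n_1^{-1/2}\big(\beta_r(u_i)\big)_{i,r},\quad T=\sigma(WY^T),\quad M=I\{WY^T\ge0\},\quad \bar Z=\sqrt{m/n_1}\,Z,\quad \bar\eta=\eta n_1/m.$$

Then $L=\frac{n_1}{2m}\|BT-\bar Z\|_F^2$. With $Q_t=B_t^TB_t$, the trunk update is

$$W_{t+1}=W_t-\bar\eta\,(M_t\odot F_t)Y,\qquad F_t=Q_tT_t-B_t^T\bar Z.\tag{6}$$

The derivative of the $r$-th column of $B$ in the direction $(h_k)_{k\le p}$ is $(n_1p)^{-1/2}\sum_k\tilde a_{rk}D(\tilde w_{rk})Uh_k$. This linear map has norm at most $n_*^{-1/2}$. Hence $\tilde W\mapsto B$ is $n_*^{-1/2}$-Lipschitz, and

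$$\|B_{t+1}-B_t\|_F\le n_*^{-1/2}\|\tilde W_{t+1}-\tilde W_t\|_F\le\frac{\bar\eta}{n_*}\|B_tT_t-\bar Z\|_F\|T_t\|_F.\tag{7}$$

Neither (6) nor (7) involves $p$.

Let $v=\frac12-\frac1{2\pi}$ be the variance of $\sigma(\mathcal N(0,1))$, and let $\mathbf 1=n_1^{-1/2}(1,\dots,1)^T$. Given the signs, the mean of $B_0$ is $\mathbf 1b^T$, where $b_r=(2\pi p)^{-1/2}\sum_k\tilde a_{rk}$. Write $B_0=\mathring B+\mathbf 1b^T$.

**Lemma 5.** *Fix the signs and suppose that $\epsilon:=C\sqrt{m/(\delta n_*)}\le1$. With probability at least $1-\delta$,*

$$\|\mathring B^T\mathring B-vI\|\le\epsilon,\qquad\|\mathring B^T\bar Z\|_F\le\epsilon\|\bar Z\|_F,\qquad\|\mathring B^T\mathbf 1\|\le\epsilon.$$

Balanced signs give $b=0$. In that case (6) is close to $m$ uncoupled copies of the map

$$\Phi(w)=w-\vartheta\,Y^T\sigma(Yw),\qquad\vartheta=\bar\eta v,$$

which does not depend on the labels.

For the rest of this section, fix a mesh whose convex hull $\Omega$ has nonempty interior in $\mathbb R^d$. Constants may depend on this mesh. Let $\mathcal I$ be the set of $j$ for which $\xi_j$ lies in the interior of $\Omega$. The entries of $YY^T$ lie in $[1,d+1]$, so its two largest eigenvalues satisfy $\gamma_1>\gamma_2>0$. Put

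$$\kappa=\frac{\gamma_1}{\gamma_1-\gamma_2}.$$

Let $\mathcal D(w)$ be the distance from $w$ to the cone $\{w:Yw\le0\}$. Let $w_\perp$ be the component of $w$ orthogonal to the top eigenvector of $Y^TY$.

**Lemma 6.** *Let $\vartheta\le1/(2\gamma_1)$.*

*(i) The map $\Phi$ is $1$-Lipschitz, $\mathcal D(w)\le\|\sigma(Yw)\|\le\sqrt{\gamma_1}\,\mathcal D(w)$, and $\mathcal D(\Phi(w))\le(1-\vartheta/2)\mathcal D(w)$.*

*(ii) Suppose that $\|w\|\le R$ and $\|w_\perp\|\ge\theta$, where $0<\theta\le1\le R$. If $\vartheta t\ge C\log(2R/\theta)$, then*

$$\Phi^t(w)^Ty_j\le-c\,\theta^\kappa R^{1-\kappa}\qquad\text{for all }j\in\mathcal I.$$

Thus almost every neuron is switched off, with a margin, at all interior points. Only labels on the boundary could bring it back.

**Theorem 2.** *Use the balanced initialization, with any even $p$, and let $\eta_w=\eta\le m/((d+1)N)$. Suppose that $z_j^i=0$ for $j\notin\mathcal I$, and that*

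$$n_*\ge C\,(m/\delta)^{2+2\kappa/d}\log^{2+\kappa}(2m/\delta).\tag{8}$$

*With probability at least $1-\delta$, the weights converge and*

$$\lim_{t\to\infty}G^t(u)(\xi,1)=0\qquad\text{for every }u\in\mathbb R^q\text{ and }\xi\in\Omega.$$

*Moreover, $L(t)\ge\big(1-Cm/(\delta n_*)\big)\frac12\|Z\|_F^2$ for all $t$.*

The last inequality shows that early stopping does not help. We prove the theorem by induction on the following hypothesis. In it, $\bar W_s$ is obtained by applying $\Phi^s$ to the rows of $W_0$, and $\mu$ is a common margin supplied by Lemma 6.

**Condition 1.** At the $s$-th iteration, $\|B_s-B_0\|_F\le\epsilon$ and $\|W_s-\bar W_s\|_F\le\mu/(2\sqrt{d+1})$.

**Proof Sketch:** The trunk moves at rate $n_1/m$, and the branch at rate at most of order $n_1/n_*$. When $m\ll n_*$, the trunk therefore does almost all the work of cancelling the initial output. Since $B_0$ has full column rank, it can do so only by sending $T$ to zero. Once all neurons are off at the interior points, the labels vanish from (6). The remaining perturbations are summable, and their sum is smaller than the margin.

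**Corollary 2.** *Let the mesh be a uniform grid on $[0,1]^d$ that includes the boundary. Let the labels be the solutions of a PDE with homogeneous Dirichlet conditions, such as the Poisson equation with source $u_i$, normalized so that $\|Z\|_F^2\le N$. Under the initialization and learning rate of Theorem 2, if $n_*$ is large and $m\le n_*^{1/5}$, gradient descent converges to the zero operator with probability at least $1-n_*^{-1/50}$.*

**Remark 2.** Take orthonormal inputs and $C\log n_1\le m\le n_1^{1/5}$. By Lemma 4, the initial tangent kernel is then bounded below by a constant of the mesh, and yet training fails. Dividing the labels by $\alpha\ge1$ does not help, since Theorem 2 still applies. Its proof also covers a $\tanh$ branch with arbitrary signs, because an odd activation gives $b=0$.

## 5. Trunk Collapse under Independent Signs

With independent signs, $Q_0$ contains the term $bb^T$, whose norm is of order $m$. This term couples all trunk neurons, and the comparison with $\Phi$ breaks down. Collapse nevertheless occurs.

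Let $n_1$ be even, $K=\lceil\log n_1\rceil$ and $g=n_1^{-1/4}$. Take orthonormal inputs. With $e_0,\dots,e_K$ the standard basis of $\mathbb R^{K+1}$, define $K+1$ query points and their labels by

$$y_0=5e_0+g\sum_{j=1}^Ke_j,\quad z_0^i=(-1)^i,\qquad\qquad y_j=e_j,\quad z_j^i=0\quad(j\in[K]).\tag{9}$$

These labels are values of a linear operator.

**Theorem 3.** *For large $n_1$, the data (9) satisfy $\lambda_0,\tilde\lambda_0\ge1/16$. Use the independent initialization, with*

$$p\ge1,\qquad\log^4n_1\le m\le n_1^{1/20},\qquad\eta_w=\eta\le1/(25n_1).$$

*With probability tending to one as $n_1\to\infty$, uniformly in $p$, $m$ and $\eta$, all training predictions converge to zero. In particular $L(t)\to n_1/2$.*

Here $\|H^\infty\|\ge n_1$, so the range of $\eta$ includes learning rates of the order used in [8].

**Proof Sketch:** The activations at $y_0$ decay much faster than those at $y_1,\dots,y_K$. After a short transient, the coupling $bb^T$ has almost no effect at the latter points, and their activations decay at a common rate. Through the small overlap $g$, this slow decay pushes every neuron below zero at $y_0$. By the time the push ends, too little activation remains to undo it.

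**Corollary 3.** *On the data (9), fix $\delta$ and use the independent initialization with $\log^4n_1\le m\le n_1^{1/20}$, $p\ge n_1^{13}$ and $\eta\le c\delta/N$. For large $n_1$, with probability at least $1-\delta$, the loss converges to zero if $\eta_w\le n_1^{-5}\eta$. With probability at least $1-\delta$, it converges to $n_1/2$ if $\eta_w=\eta$.*

## 6. Conclusion and Future Work

Gradient descent can train a shallow neural operator at essentially the smallest width that can represent the data. Ordinary joint training can instead converge to the zero operator at exponentially larger widths, however wide the branch is. This gives a rigorous reason to start from zero output or to train the two nets on different time scales.

Several questions remain. The exponents in Theorems 2 and 3 are not claimed to be sharp. Both theorems need inputs of large effective dimension, and Theorem 2 is not proved for a ReLU branch with independent signs. On the positive side, we do not know whether the rescaling in Theorem 1(a) can be removed at width $m_*$.

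# Appendix

For unit vectors $x,x'$ with inner product $t$ and a standard Gaussian $w$, we use the classical formulas

$$\mathbb P(w^Tx\ge0,\ w^Tx'\ge0)=\varphi_0(t)=\frac14+\frac{\arcsin t}{2\pi},\qquad\mathbb E[\sigma(w^Tx)\sigma(w^Tx')]=\varphi_1(t)=\frac1{2\pi}+\int_0^t\varphi_0.$$

Both functions have nonnegative Taylor coefficients. For $l\ge1$, the coefficient of $t^{2l+1}$ in $\varphi_0$ is at least $cl^{-3/2}$, and that of $t^{2l}$ in $\varphi_1$ is at least $cl^{-5/2}$. Hadamard powers of a Gram matrix are positive semidefinite, so terms of these series can be discarded in lower bounds. This method is standard; see, for example, [22].

## 7. Proof of Optimal Width Analysis

### 7.1. Proof of Lemma 1

For fixed signs, the matrix of predictions is a locally Lipschitz function of the $m(pq+d+1)$ weights. It is also a locally Lipschitz function of the $mn_1$ values $\beta_r(u_i)$ and the $m(d+1)$ trunk weights. If $m<m_*$, one of these two counts is less than $N$, so the image is a null set. There are finitely many choices of signs. ∎

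### 7.2. Proof of Lemma 2

For linearly independent inputs, $P=I$ and $\mathbb E[D^2]=I/2$.

In general, $\mathbb E[DPD]=\mathcal A\odot P$, where $\mathcal A$ is obtained by applying $\varphi_0$ to the matrix of cosines between the inputs. Suppose that $\Delta>0$ and $l\ge\log(2n_1)/\Delta^2$. The off-diagonal entries of the $(2l+1)$-th Hadamard power of the cosine matrix have modulus at most $e^{-l\Delta^2}\le1/(2n_1)$. By Gershgorin's theorem, that power is at least $I/2$. Summing over these $l$ gives

$$\lambda_{\min}(\mathcal A)\ge c\Delta/\sqrt{\log(2n_1)}.$$

The Schur product theorem gives $\mathcal A\odot P\succeq\lambda_{\min}(\mathcal A)\operatorname{diag}(P)$, which completes the proof. ∎

### 7.3. Proof of Lemma 3

Let $t_{jj'}$ be the cosine between $y_j$ and $y_{j'}$. Then $1-t_{jj'}^2\ge\|\xi_j-\xi_{j'}\|^2/(d+1)^2$. By a packing argument, for $l\ge Ch^{-2}$,

$$\sum_{j'\ne j}t_{jj'}^{2l}\le\sum_{j'\ne j}\exp\Big(-\frac{l\|\xi_j-\xi_{j'}\|^2}{(d+1)^2}\Big)\le\frac12.$$

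Since $\Sigma_{jj'}=\|y_j\|\|y_{j'}\|\varphi_1(t_{jj'})$ and $\|y_j\|\ge1$, we obtain $\lambda_{\min}(\Sigma)\ge c\sum_{l\ge Ch^{-2}}l^{-5/2}\ge ch^3$.

Now fix a unit vector $w$. Let $w'=s(w+h\zeta)$, where $s$ is uniform on $[1/2,3/2]$ and $\zeta$ is independent and uniform in the unit ball of $w^\perp$. The law of $w'$ is supported in the ball of radius $3$, and its density $f$ relative to the standard Gaussian is at most $Ch^{-d}$. Put $\bar\tau=\mathbb E\,\tau(w')$. For every vector $x$, the Cauchy–Schwarz inequality gives

$$(x^T\bar\tau)^2\le\mathbb E_{\mathcal N(0,I)}[f^2]\;x^T\Sigma x\le Ch^{-d}\,x^T\Sigma x.$$

Hence $\bar\tau^T\Sigma^{-1}\bar\tau\le Ch^{-d}$.

The $j$-th entries of $\bar\tau$ and $\tau(w)$ differ by at most $Ch$. Because $\zeta$ is centered, they are equal unless $|w^Ty_j|\le h\sqrt{d+1}$. At most $Ch^{1-d}$ indices satisfy this inequality. Indeed, if $h$ is small and one index does, then the first $d$ coordinates of $w$ have norm at least $c$, so all such points lie in a slab of width $Ch$. If $h$ is not small, then $n_2\le C$. Therefore

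$$(\tau(w)-\bar\tau)^T\Sigma^{-1}(\tau(w)-\bar\tau)\le Ch^{-3}\,h^2\,h^{1-d}=Ch^{-d}.$$

The triangle inequality gives the bound on $\chi$. ∎

### 7.4. Proof of Lemma 4

The matrix (3) does not depend on the signs. In the mirrored case it equals the corresponding matrix for the first $m/2$ units. We may thus assume that all weights are independent. Define

$$\hat\tau_r=\sqrt{d+1}\;\Sigma^{-1/2}\,\tau\big(w_r/\|w_r\|\big)\,I\{\|w_r\|^2\ge(d+1)/2\}.$$

Then $\|\hat\tau_r\|^2\le\chi$. The norm and direction of $w_r$ are independent, and the indicator has mean at least $1/12$ by the Paley–Zygmund inequality. Hence $\mathbb E[\hat\tau_r\hat\tau_r^T]\succeq I/12$. By Lemma 7,

$$\sum_r\hat\tau_r\hat\tau_r^T\succeq\frac m{24}I$$

except with probability $n_2e^{-m/(96\chi)}$.

Condition on trunk weights with this property. The matrices $(D_{rk}PD_{rk})\otimes(\hat\tau_r\hat\tau_r^T)$ are independent and have norm at most $\chi$. Their means add up to at least $(mp\nu/24)I$. By Lemma 7 again, their sum is at least $(mp\nu/48)I$, except with probability $Ne^{-mp\nu/(192\chi)}$. Under (5), the two exceptional probabilities add up to at most $\delta$.

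Finally, $UU^T\succeq\omega P$ and $\tau_r\tau_r^T\succeq\frac12\Sigma^{1/2}\hat\tau_r\hat\tau_r^T\Sigma^{1/2}$. Substituting in (3) gives $\tilde H(0)\succeq\frac{\omega\nu}{96}I\otimes\Sigma$. ∎

### 7.5. Proof of Theorem 1

We apply Lemma 9 with $J_*=C\sqrt{N/\delta}$. Its integral identity holds for (1), because pre-activations are affine along segments in parameter space. The gradient of one prediction has the blocks

$$m^{-1/2}\beta_r(u_i)\,I\{w_r^Ty_j\ge0\}\,y_j,\qquad(mp)^{-1/2}\tilde a_{rk}\,\sigma(w_r^Ty_j)\,I\{\tilde w_{rk}^Tu_i\ge0\}\,u_i.\tag{10}$$

Thus $\mathbb E\|J_0\|_F^2\le CN$. By Markov's inequality and Lemma 4, with probability at least $1-\delta/2$ we have $\|J_0\|\le J_*$ and $J_0J_0^T\succeq\tilde H(0)\succeq\lambda I$. Note also that $\beta_r(u_i)$ is $1$-Lipschitz in $(\tilde w_{rk})_{k\le p}$.

**(a)** There are at most $2mpN$ normalized pre-activations $w_r^Ty_j/\|y_j\|$ and $\tilde w_{rk}^Tu_i/\|u_i\|$, and each is standard Gaussian. With probability at least $1-\delta/2$, all have modulus greater than $\delta/(4mpN)$. Within this distance of the initial weights, no indicator in (10) changes, so

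$$\|J(\Theta)-J_0\|\le C\sqrt N\,\|\Theta-\Theta_0\|.$$

The initial residual has norm at most $\sqrt N/\alpha$, so the radius in Lemma 9 is $R\le4J_*\sqrt N/(\alpha\lambda)$. The assumption on $\alpha$ gives both $R\le\delta/(4mpN)$ and $C\sqrt NR\le\lambda/(6J_*)$.

**(b)** Put $\varrho=\sqrt{\eta_w/\eta}$ and write $w_r=w_r(0)+\varrho w_r'$. In the variables $(w',\tilde w)$, the iteration (2) has the single learning rate $\eta$. The trunk block of the Jacobian is multiplied by $\varrho$, and the bounds on $J_0$ above remain valid.

At initialization, each of the quantities

$$2L(0),\qquad\frac{n_2}m\sum_{r,i}\beta_r(u_i)^2,\qquad\frac{n_1}m\sum_r\|\tau_r\|^2,\qquad\frac{p^{1/3}}{mp}\sum_{r,k,i}\|\tau_r\|^2\,I\{|\tilde w_{rk}^Tu_i|\le p^{-1/3}\|u_i\|\}$$

has mean at most $CN$. With probability at least $1-\delta/2$, all are at most $J_*^2$. It is then enough to work in the ball of radius $R=4J_*^2/\lambda\ge1$.

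In this ball, the trunk block has squared norm at most $C\varrho^2J_*^2R^2$. The motion of the trunk changes the branch block by at most the same amount in squared norm. The indicator of a change in the pattern $(r,k,i)$ is at most

$$I\{|\tilde w_{rk}(0)^Tu_i|\le p^{-1/3}\|u_i\|\}+p^{2/3}\|\tilde w_{rk}-\tilde w_{rk}(0)\|^2.$$

Summing with the weights $\|\tau_r\|^2/(mp)$ gives at most $p^{-1/3}J_*^2(1+R^2)$. Altogether,

$$\|J(\Theta)-J_0\|^2\le CJ_*^2R^2\big(\varrho^2+p^{-1/3}\big).$$

This is at most $\lambda^2/(36J_*^2)$ when $\varrho^2+p^{-1/3}\le c(\lambda\delta/N)^4$, which is our assumption. ∎

### 7.6. Proof of Corollary 1

Let $l=\lceil\log(n_1/\delta)\rceil$. Before rescaling, the input matrix is $X\mathcal C^{1/2}$, where $X$ is standard Gaussian with rows $x_i^T$. It has the same column space as $X$, so $P\succeq XX^T/\|X\|^2$. Standard Gaussian bounds give, with probability at least $1-\delta/3$,

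$$\min_i\|x_i\|^2\ge cq,\qquad\|X\|^2\le C(n_1+q),\qquad\max_i\|\mathcal C^{1/2}x_i\|^2\le Cl.$$

In particular $\ell\ge c\min\{1,q/n_1\}$.

Given one input, the component of another input orthogonal to it is Gaussian. By interlacing, its covariance has $l$ eigenvalues that are at least $s_{l+1}$. A chi-squared variable with $l$ degrees of freedom is below $e^{-9}l$ with probability at most $e^{-4l}$. A union bound over pairs therefore gives $\Delta^2\ge cs_{l+1}$. By Lemma 2,

$$1/\nu\le C\max\{1,n_1/q\}\,l^{(1+a)/2}.$$

Lemma 3 gives $\chi\le Cn_2$, and (5) follows from the stated width.

Finally, $\omega\ge c\,s_q\,s_{\min}(X)^2/l$, where $s_{\min}(X)$ is the least positive singular value. Apply the bound $\mathbb P(s_{\min}\le t/\sqrt n)\le t$ for $n\times n$ Gaussian matrices [23] to a maximal square submatrix of $X$. This shows that $1/\omega$ is polynomial. So are $1/\nu$ and $1/\lambda_{\min}(\Sigma)$. ∎

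## 8. Proof of Trunk Collapse

### 8.1. Proof of Lemma 5

The columns of $\mathring B$ are independent and centered, and each entry has variance $v/n_1$. For a unit vector $x\in\mathbb R^m$, the variable $\|\mathring Bx\|$ therefore has second moment $v$. It is an $n_*^{-1/2}$-Lipschitz function of the Gaussian weights. By Lemma 8,

$$\mathbb P\big(|\,\|\mathring Bx\|-\sqrt v\,|>(1+t)/\sqrt{n_*}\big)\le2e^{-t^2/2}.$$

Take $t=C\sqrt{m/\delta}$ and a $1/4$-net of the unit sphere with at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. This proves the first bound with probability at least $1-\delta/3$.

For a fixed $z\in\mathbb R^{n_1}$, each entry of $\mathring B^Tz$ has variance at most $\|z\|^2/n_*$, again by Lemma 8. Thus $\mathbb E\|\mathring B^Tz\|^2\le m\|z\|^2/n_*$, and Markov's inequality gives the other two bounds. ∎

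### 8.2. Proof of Lemma 6

**(i)** The map $\Phi$ is a gradient step for the convex function $\frac12\|\sigma(Yw)\|^2$, whose gradient is $\gamma_1$-Lipschitz. Hence $\Phi$ is $1$-Lipschitz.

Write $\tau=\sigma(Yw)$. Lowering the bias coordinate of $w$ by $\max_j\tau_j$ puts it in the cone, so $\mathcal D(w)\le\|\tau\|$. If $w^*$ is the nearest point of the cone, then $\|\tau\|\le\|Y(w-w^*)\|\le\sqrt{\gamma_1}\,\mathcal D(w)$. Also $\langle Y^T\tau,w-w^*\rangle\ge\|\tau\|^2$. Therefore

$$\|\Phi(w)-w^*\|^2\le\mathcal D(w)^2-(2\vartheta-\vartheta^2\gamma_1)\|\tau\|^2\le(1-\vartheta)\mathcal D(w)^2.$$

**(ii)** Let $x(t)=Y\Phi^t(w)$, so that

$$x(t+1)=x(t)-\vartheta\,YY^T\sigma(x(t)).$$

By (i), $x(t)$ converges to a limit $x(\infty)\le0$, and

$$\|x(t)-x(\infty)\|\le CR(1-\vartheta/2)^t.\tag{11}$$

Let $t_0$ be the first time at which some coordinate of $x(t)$ is nonpositive. Up to that time the iteration is linear. Let $\psi$ be the positive unit top eigenvector of $YY^T$, and put $s_t=(1-\vartheta\gamma_2)^t$. The component of $x(t)$ orthogonal to $\psi$ gives

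$$\|x(t)\|\ge c\,\theta s_t\qquad(t\le t_0).$$

For $t<t_0$ the vector $x(t)$ is positive. Bernoulli's inequality then gives

$$\|x(t)\|\le C\langle x(t),\psi\rangle\le CR(1-\vartheta\gamma_1)^t\le CR\,s_t^{\gamma_1/\gamma_2}.$$

Comparing the two bounds yields $s_t\ge c(\theta/R)^{\kappa-1}$ for $t<t_0$. Hence $t_0$ is finite. Since $s_{t+1}\ge s_t/2$, we get

$$\|x(t_0)\|\ge c\,\theta^\kappa R^{1-\kappa},$$

which also holds if $t_0=0$.

Put $S=\vartheta\sum_{t\ge t_0}\|\sigma(x(t))\|_1$. The entries of $YY^T$ lie in $[1,d+1]$, so after time $t_0$ every coordinate decreases by an amount between $S$ and $(d+1)S$. As $x(\infty)\le0$, we have $(d+1)S\ge\|\sigma(x(t_0))\|_\infty$. Consequently,

$$\min_jx_j(\infty)\le\min_jx_j(t_0)-S\le-\frac{\|x(t_0)\|_\infty}{d+1}.$$

For $j\in\mathcal I$, the point $y_j$ is a convex combination of all the query points with strictly positive weights. Since $x(\infty)\le0$, it follows that

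$$x_j(\infty)\le c\min_{j'}x_{j'}(\infty)\le-c\,\theta^\kappa R^{1-\kappa}.$$

Together with (11), this proves the claim. ∎

### 8.3. Proof of Theorem 2

Put $\Lambda=\log(2m/\delta)$. Since $\gamma_1\le(d+1)n_2$, the learning rate satisfies $\bar\eta\le1/\gamma_1$, so Lemma 6 applies.

With probability at least $1-\delta/2$, all initial trunk weights satisfy $\|w_r\|\le C\sqrt\Lambda$ and $\|(w_r)_\perp\|\ge(\delta/4m)^{1/d}$. The second bound holds because $(w_r)_\perp$ is a standard Gaussian vector in $d$ dimensions. Lemma 6 then provides

$$\mu=c\,(\delta/m)^{\kappa/d}\Lambda^{(1-\kappa)/2}\le1\qquad\text{and}\qquad t_1\le C\Lambda/\bar\eta$$

such that $(\bar W_sY^T)_{rj}\le-\mu$ for all $r$, all $j\in\mathcal I$ and all $s\ge t_1$. We also assume the event of Lemma 5, with $\delta/2$ in place of $\delta$. Here $B_0=\mathring B$. By (8),

$$\epsilon\sqrt m\,\Lambda^{3/2}\le c\mu,\tag{12}$$

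where $c$ can be made as small as needed.

Condition 1 is trivial at $s=0$. Suppose that it holds for $s\le t$. For these $s$,

$$\|Q_s-vI\|\le C\epsilon,\qquad\|B_s^T\bar Z\|_F\le2\epsilon\|\bar Z\|_F\le C\epsilon\sqrt m.\tag{13}$$

If $s\ge t_1$, the columns of $M_s$ indexed by $\mathcal I$ vanish. The other columns of $\bar Z$ vanish by assumption. Hence $M_s\odot(B_s^T\bar Z)=0$ for $t_1\le s\le t$.

Let $\mathcal D_s^2=\sum_r\mathcal D(w_r(s))^2$, so that $\|T_s\|_F\le C\mathcal D_s$. Applying $\Phi$ row by row, (6) becomes

$$W_{s+1}=\Phi(W_s)+\bar\eta\,\mathcal E_s,\qquad\|\mathcal E_s\|_F\le C\epsilon\big(\mathcal D_s+\sqrt m\,I\{s<t_1\}\big).$$

By Lemma 6(i) and the smallness of $\epsilon$,

$$\mathcal D_{s+1}\le(1-\vartheta/4)\mathcal D_s+C\bar\eta\epsilon\sqrt m\,I\{s<t_1\}.\tag{14}$$

Since $\mathcal D_0\le C\sqrt{m\Lambda}$, we obtain

$$\max_{s\le t}\mathcal D_s\le C\sqrt{m\Lambda},\qquad\bar\eta\sum_{s\le t}\mathcal D_s\le C\sqrt m\,\Lambda.$$

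The Lipschitz property of $\Phi$ and inequality (7) now give

$$\|W_{t+1}-\bar W_{t+1}\|_F\le\bar\eta\sum_{s\le t}\|\mathcal E_s\|_F\le C\epsilon\sqrt m\,\Lambda,$$

$$\|B_{t+1}-B_0\|_F\le\frac{Cm\Lambda^{3/2}}{n_*}\le C\epsilon^2\Lambda^{3/2}.$$

By (12), Condition 1 holds at $t+1$. It therefore holds at all times.

By (14), $\mathcal D_t$ tends to zero geometrically. The increments of $W_t$ and $\tilde W_t$ are thus summable, and the weights converge. Each limiting trunk weight satisfies $Yw_r\le0$. By convexity, $w_r^T(\xi,1)\le0$ for all $\xi\in\Omega$, so the limiting network vanishes there for every input.

Finally, (13) gives at all times

$$\|B_tT_t-\bar Z\|_F^2\ge\frac v2\|T_t\|_F^2-4\epsilon\|\bar Z\|_F\|T_t\|_F+\|\bar Z\|_F^2\ge(1-8\epsilon^2/v)\|\bar Z\|_F^2.$$

This is the bound on the loss. ∎

### 8.4. Proof of Corollary 2

The matrix $Y^TY/n_2$ is the sum of $\bar y\bar y^T$ and the covariance matrix of the grid, where $\bar y=(\frac12,\dots,\frac12,1)$. The covariance has norm at most $1/4$. Hence $\gamma_1\ge n_2(1+d/4)$ and $\gamma_2\le n_2/4$. It follows that $\kappa\le5/4$ and $2+2\kappa/d\le9/2$. With $\delta=n_*^{-1/50}$, the right side of (8) is at most $Cn_*^{0.99}\log^4n_*$. ∎

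### 8.5. Proof of Theorem 3

Throughout, $n=n_1=n_*$ is large and $A=n^{1/20}$. Thus $m\le A$, $g=A^{-5}$ and $\bar\eta\le1/(25m)$.

**Step 1: the limiting kernels.** For orthonormal inputs, $\mathbb E[DUU^TD]=I/2$ and $\mathbb E[\sigma(U\tilde w)\sigma(U\tilde w)^T]\succeq vI$. Since $g\sqrt K\to0$, we have $YY^T\succeq I/2$. The linear term of $\varphi_1$ gives $\Sigma\succeq YY^T/4\succeq I/8$. By the Schur product theorem, the second factor of $H^\infty$ is at least $I/4$. Hence $\tilde\lambda_0\ge1/16$ and $\lambda_0\ge v/4>1/16$.

**Step 2: the initialization.** For $0\le j\le K$, write $x_j=Wy_j\in\mathbb R^m$ and $T_j=\sigma(x_j)$. Let $M_j$ and $F_j$ be the corresponding columns of $M$ and $F$. For $j\in[K]$, put

$$\rho_j=b^TT_j,\qquad\mathcal S_j=\{r:x_{rj}(0)\ge1\}.$$

With probability tending to one, the following hold.

- The conclusions of Lemma 5 hold with $\delta=1/A$, so that $\epsilon\le CA^{-9}$.
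- All entries of $b$ and $W_0$ have modulus at most $\sqrt{\log n}$, and $\|b\|^2\le m/2$.
- For each $j\in[K]$, $|\rho_j(0)|\le\sqrt m\log n$ and $\sum_{r\in\mathcal S_j}b_r^2\ge m/50$.
- Every $r$ belongs to some $\mathcal S_j$.

The entrywise bounds follow from Gaussian and Hoeffding tails. The bounds on sums follow from Chebyshev's inequality, using $\mathbb Eb_r^2=1/(2\pi)$, $\mathbb P(x_{rj}(0)\ge1)>0.158$ and $m\ge\log^4n$. The last item fails with probability at most $m(0.842)^K\to0$.

We argue by induction on the hypothesis

$$\|B_t-B_0\|_F\le A^{-10}.\tag{15}$$

Steps 3 to 6 are valid as long as (15) holds, and Step 7 closes the induction. Since $\mathbf 1^T\bar Z=0$ and $\|\bar Z\|_F=\sqrt m$, hypothesis (15) implies

$$\|Q_t-vI-bb^T\|\le A^{-8},\qquad\|B_t^T\bar Z\|_F\le A^{-8},\qquad\frac v2I\preceq Q_t\preceq mI.\tag{16}$$

Denoting the next iterate by a superscript $+$, (6) reads

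$$x_j^+=x_j-\bar\eta M_j\odot(QT_j)-\bar\eta gM_0\odot F_0\qquad(j\in[K]),\tag{17}$$

$$x_0^+=x_0-25\bar\eta M_0\odot F_0+g\sum_{j=1}^K(x_j^+-x_j).\tag{18}$$

**Step 3: an a priori bound.** Let $S=\sum_{j=0}^K\|T_j\|$. Lemma 10, applied to (17) and (18), gives

$$S^+\le(1-\bar\eta v/2)S+25\bar\eta A^{-8}+C\bar\eta Kg\,(mS+A^{-8})\le(1-\bar\eta v/4)S+26\bar\eta A^{-8}.$$

Initially $S\le CK\sqrt{m\log n}\le A$, so $S\le A$ throughout. In particular $\|F_0\|\le2A^2$.

Put $a=1-\bar\eta v$ and $t_1=\lceil1/\bar\eta\rceil$. Let $t_2$ and $t_3$ be the first times at which $a^t\le A^{-1}$ and $a^t\le A^{-2}$, respectively. Then $t_1<t_2<t_3\le C\log A/\bar\eta$.

**Step 4: the points $y_1,\dots,y_K$.** Fix $j\in[K]$. By (16), equation (17) has the form

$$x_j^+=x_j-\bar\eta M_j\odot(vT_j+\rho_jb)+\bar\eta f,\qquad\|f\|_\infty\le3A^{-3}.\tag{19}$$

Taking positive parts yields

$$T_{rj}^+=aT_{rj}-\bar\eta\pi_rb_r\rho_j+\bar\eta f_r',\qquad\pi_r\in[0,1],\quad|f_r'|\le3A^{-3}.$$

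We may take $\pi_r=1$ whenever $aT_{rj}>\bar\eta|b_r\rho_j|$. Multiplying by $b_r$ and summing gives

$$\rho_j^+=\Big(a-\bar\eta\sum_r\pi_rb_r^2\Big)\rho_j+\bar\eta\,b^Tf'.$$

Suppose that $\pi_r=1$ for all $r\in\mathcal S_j$ at all times before $t\le t_3$. The factor in parentheses then lies in $[0,a-\bar\eta m/50]$. As $\|b\|_1\le m$, we get

$$|\rho_j(t)|\le(a-\bar\eta m/50)^t\sqrt m\log n+CA^{-3}.\tag{20}$$

Summing the recursion for $T_{rj}$ and using $a^t\ge A^{-2}/2$, we find for every $r$ that

$$|T_{rj}(t)-a^tT_{rj}(0)|\le C\sqrt{\log n}\,\Big(\frac{a^t\log n}{\sqrt m}+A^{-3}\Big)=o(a^t).\tag{21}$$

In particular $T_{rj}(t)\ge a^t/2$ for $r\in\mathcal S_j$. By (20), $\bar\eta|b_r\rho_j(t)|=o(a^t)$, so $\pi_r=1$ on $\mathcal S_j$ at time $t$ as well. Hence (20) and (21) hold for all $t\le t_3$.

For $t_1\le t\le t_3$, the first term in (20) is at most $e^{-m/50}\sqrt m\log n\le A^{-3}$. Every $r$ lies in some $\mathcal S_j$, so (19) gives, for all $r$,

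$$\sum_{j=1}^K(x_{rj}^+-x_{rj})\le-\bar\eta\Big(\frac{va^t}2-CK\sqrt{\log n}\,A^{-3}\Big)\le-\frac{\bar\eta va^t}3.\tag{22}$$

**Step 5: the point $y_0$.** For $t_1\le t\le t_3$ we have $ga^t\ge A^{-7}/2$, which dominates the label term in (16). Thus (18) and (22) give, entrywise,

$$x_0^+\le x_0-25\bar\eta M_0\odot(QT_0)-\bar\eta gva^t/4.\tag{23}$$

By Lemma 10, $\|T_0^+\|\le(1-25\bar\eta v/2)\|T_0\|\le a^{12}\|T_0\|$. Hence $\|T_0(t)\|\le CAa^{12t}$.

For $t_2\le t\le t_3$, it follows that

$$25\|QT_0\|\le CA^2a^{12t}\le CA^{-9}a^t=o(ga^t).$$

By (23), every entry of $x_0$ then decreases by at least $\bar\eta gva^t/8$ per step. Summing from $t_2$ to $t_3$ gives

$$x_{r0}(t_3)\le CA^{-11}-\frac g8\big(a^{t_2}-a^{t_3}\big)\le-\frac g{20A}\qquad\text{for all }r.\tag{24}$$

**Step 6: no neuron returns.** While all entries of $x_0$ are negative, $M_0=0$. Equation (17) then leaves the negative entries of $x_j$ unchanged. By Lemma 10, it also contracts $\|T_j\|$ by the factor $1-\bar\eta v/2$. Therefore $x_{rj}(t)-x_{rj}(t_3)\le\|T_j(t_3)\|$. By (18) and (21),

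$$x_{r0}(t)-x_{r0}(t_3)\le g\sum_{j=1}^K\|T_j(t_3)\|\le CgK\sqrt{m\log n}\,A^{-2}=o(g/A).$$

In view of (24), $x_0$ stays negative. So $T_0=0$ from time $t_3$ on, and $S$ decays geometrically.

**Step 7: the branch.** Steps 3 and 6 give $\bar\eta\sum_{s\le t}S(s)\le CA\log A$. Also $\|B_sT_s-\bar Z\|_F\le2A^{3/2}$. By (7),

$$\|B_{t+1}-B_0\|_F\le CA^{-20}\,A^{3/2}\,A\log A\le A^{-10}.$$

This proves (15) for all $t$. Thus $T_t\to0$ while $B_t$ stays bounded, and all training predictions tend to zero. ∎

### 8.6. Proof of Corollary 3

For the data (9), $\omega=1$, $\nu=1/2$, $\Sigma\succeq I/8$ and $\|Y\|\le C$. Hence $\lambda\ge c$ and $\chi\le C\log n_1$. For large $n_1$, the hypotheses of Theorem 1(b) hold when $\eta_w\le n_1^{-5}\eta$. Those of Theorem 3 hold when $\eta_w=\eta$. ∎

## 9. Auxiliary Lemmas

**Lemma 7** (Matrix Chernoff inequality [24]). *Let $X_i$ be independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i\succeq sI$. Then $\sum_iX_i\succeq(s/2)I$ with probability at least $1-ne^{-s/(8R)}$.*

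**Lemma 8** (Gaussian concentration [25]). *If $f$ is an $s$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le s^2$ and $\mathbb P(|f-\mathbb Ef|>st)\le2e^{-t^2/2}$.*

The next lemma is a form of the usual induction for lazy training [10, 15].

**Lemma 9.** *Let the prediction map $f$ and the matrix field $J$ satisfy*

$$f(\Theta')-f(\Theta)=\int_0^1J\big(\Theta+s(\Theta'-\Theta)\big)(\Theta'-\Theta)\,ds.$$

*Put $r_t=f(\Theta_t)-z$, $\Theta_{t+1}=\Theta_t-\eta J(\Theta_t)^Tr_t$ and $J_0=J(\Theta_0)$. Suppose that $J_0J_0^T\succeq\lambda I$, $\|J_0\|\le J_*$ and $\eta\le J_*^{-2}$. Suppose also that $\|J(\Theta)-J_0\|\le\lambda/(6J_*)$ whenever $\|\Theta-\Theta_0\|\le R:=4J_*\|r_0\|/\lambda$. Then $\|r_t\|\le(1-\eta\lambda/2)^t\|r_0\|$ for all $t$.*

*Proof.* Since $\lambda\le J_*^2$, we have $\|J\|\le2J_*$ on the ball of radius $R$. Assume that up to time $t$ the iterates lie in this ball and the residuals obey the claimed bound. Then

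$$\|\Theta_{t+1}-\Theta_0\|\le2\eta J_*\sum_{s\le t}\|r_s\|\le R.$$

Let $\bar J$ be the average of $J$ on the segment from $\Theta_t$ to $\Theta_{t+1}$. Then $r_{t+1}=(I-\eta\bar JJ(\Theta_t)^T)r_t$, and $\|\bar JJ(\Theta_t)^T-J_0J_0^T\|\le\lambda/2$. Since $\|I-\eta J_0J_0^T\|\le1-\eta\lambda$, the bound holds at time $t+1$. ∎

**Lemma 10.** *For vectors $x,f,f'$,*

$$\big\|\sigma\big(x-I\{x\ge0\}\odot f+f'\big)\big\|\le\|\sigma(x)-f\|+\|\sigma(f')\|.$$

*Proof.* If $x_r\ge0$, the $r$-th entry on the left is at most $|\sigma(x_r)-f_r|+\sigma(f'_r)$. If $x_r<0$, it is at most $\sigma(f'_r)$. The triangle inequality completes the proof. ∎
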